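\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ve}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dist}{\|{\ve x}^*-{\ve z}^*\|_\infty}

\title[A counting proof of distance-sparsity transference]
{A counting proof of distance-sparsity transference for corner polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the transference theorem of Aliev, Celaya, Henk and
Williams. Its principal case says that a basic solution ${\ve x}^*$ of
$A{\ve x}={\ve b}$ and a vertex ${\ve z}^*$ of the associated corner polyhedron
with $r\ge 2$ nonzero nonbasic entries satisfy
\[
\dist\,\frac{2^r}{r}\le\frac{\Sigma(A)}{\gcd(A)}\,,
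\]
where $\Sigma(A)$ and $\gcd(A)$ are the largest absolute value and the greatest
common divisor of the maximal minors of $A$. The proof consists of Cramer's rule
and one count of cosets. The same count gives the strict inequality for knapsacks
and the extension to degenerate vertices, which previously required Blichfeldt's
lemma and Brunn's concavity principle. It also gives a refined bound that is
attained for every $r\ge1$.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

This paper gives a short, elementary proof of the theorem of Aliev, Celaya, Henk
and Williams \cite{ACHW} that ties proximity to sparsity at the vertices of
Gomory's corner polyhedra.

Proximity bounds control how far one has to move from a solution of a linear
relaxation to reach an integer solution. The standard references are Cook et al.\
\cite{CGST} and Eisenbrand and Weismantel \cite{EW}, and sharp bounds for one and
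two equations were recently found by Kuhlmann and Xu \cite{KX}. Sparsity bounds
control the number of nonzero entries of an integer solution; see Eisenbrand and
Shmonin \cite{ES} and Aliev et al.\ \cite{ADEOW}. The paper \cite{ACHW} showed
that for corner polyhedra the distance bound decays exponentially in that number.
Related estimates for vertices of integer hulls were later derived from the
geometry of numbers by Aliev, Celaya and Henk \cite{ACH} and by Aliev, Averkov,
Jones and Oertel \cite{AAJO}.

We keep the notation of \cite{ACHW}. Throughout, $A\in\Z^{m\times n}$ has rank
$m<n$ and ${\ve b}\in\Z^m$. An index set $\tau\subseteq\{1,\dots,n\}$ has
complement $\bar\tau$, and it selects a column submatrix $A_\tau$ of $A$ and a
subvector ${\ve x}_\tau$ of ${\ve x}\in\R^n$. It is a \emph{basis} if $A_\tau$ is
square and nonsingular. We write $\Sigma(A)$ for the largest absolute value of the
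$m\times m$ minors of $A$ and $\gcd(A)$ for their greatest common divisor. The
indices of the nonzero entries of ${\ve x}$ form the set $\supp({\ve x})$, of size
$\|{\ve x}\|_0$. Inequalities between vectors are read entrywise.

Each basis $\gamma$ determines a solution ${\ve x}^*$ of $A{\ve x}={\ve b}$ by
\begin{equation}\label{eq:basic}
{\ve x}^*_\gamma=A_\gamma^{-1}{\ve b}\,,\qquad {\ve x}^*_{\bar\gamma}={\ve 0}\,,
\end{equation}
and all vertices of $P(A,{\ve b})=\{{\ve x}\in\R^n_{\ge0}:A{\ve x}={\ve b}\}$
arise in this way. For an index set $\tau$ put
\[
C_\tau(A,{\ve b})=\conv(\{{\ve x}\in\Z^n: A{\ve x}={\ve b},\
{\ve x}_{\bar\tau}\ge{\ve 0}\})\,.
\]
When $\tau=\gamma$ is a basis, this is the \emph{corner polyhedron} of Gomory
\cite{Gomory}. The main theorem of \cite{ACHW} reads as follows.

\begin{thm}[{\cite[Theorem 1]{ACHW}}]\label{thm:main}
Let $\gamma$ be a basis of $A$ and define ${\ve x}^*$ by \eqref{eq:basic}. Every
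vertex ${\ve z}^*$ of $C_\gamma(A,{\ve b})$ satisfies, with
$r=\|{\ve z}^*_{\bar\gamma}\|_0$,
\begin{align}
{\ve x}^*&={\ve z}^* &&\text{if } r=0\,,\label{eq:r0}\\
\dist&\le\frac{\Sigma(A)}{\gcd(A)}-1 &&\text{if } r=1\,,\label{eq:r1}\\
\dist\,\frac{2^r}{r}&\le\frac{\Sigma(A)}{\gcd(A)} &&\text{if } r\ge2\,.
\label{eq:r2}
\end{align}
\end{thm}

If ${\ve x}^*$ is a degenerate vertex of $P(A,{\ve b})$, one may retain all the
sign constraints that are active at ${\ve x}^*$, at the price of a power of $r$.

\begin{thm}[{\cite[Theorem 2]{ACHW}}]\label{thm:degenerate}
Let ${\ve x}^*$ be a vertex of $P(A,{\ve b})$, $\tau=\supp({\ve x}^*)$ and
$d=m-|\tau|$. For every vertex ${\ve z}^*$ of $C_\tau(A,{\ve b})$ there is a basis
$\gamma\supseteq\tau$ such that, with $r=\|{\ve z}^*_{\bar\gamma}\|_0$, we have
\eqref{eq:r0}, \eqref{eq:r1} and
\begin{equation}\label{eq:r2deg}
\dist\,\frac{2^r}{r^{d+1}}\le\frac{\Sigma(A)}{\gcd(A)}\qquad\text{if } r\ge2\,.
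\end{equation}
\end{thm}

\subsection{Transference in the knapsack scenario}

When $A$ is a single positive row ${\ve a}^\top$, the vertex ${\ve z}^*$ can be
taken nonnegative and \eqref{eq:r2} becomes strict.

\begin{thm}[{\cite[Theorem 3]{ACHW}}]\label{thm:knapsack}
Let ${\ve a}\in\Z^n_{>0}$, $n\ge2$, have $\gcd(a_1,\dots,a_n)=1$, and suppose that
$P({\ve a}^\top,b)$ has an integer point. Put $\gamma=\{1\}$ and
${\ve x}^*=(b/a_1,0,\dots,0)^\top$. Then some vertex ${\ve z}^*$ of
$C_\gamma({\ve a}^\top,b)$ lies in $P({\ve a}^\top,b)$ and, with
$r=\|{\ve z}^*_{\bar\gamma}\|_0$, satisfies ${\ve x}^*={\ve z}^*$ if $r=0$,
$\dist\le\|{\ve a}\|_\infty-1$ if $r=1$, and
\[
\dist\,\frac{2^r}{r}<\|{\ve a}\|_\infty\qquad\text{if } r\ge2\,.
\]
\end{thm}

\subsection{A refined transference bound}

It was shown in \cite{ACHW} that \eqref{eq:r2} is attained for $r=2$ and is
asymptotically tight for each $r\ge2$. Our count gives a slightly finer bound,
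and both bounds turn out to be attained for each $r$.

\begin{thm}\label{thm:refined}
In the setting of Theorem \ref{thm:main}, if $r\ge1$ then
\begin{equation}\label{eq:refined}
\dist\le\frac{\Sigma(A)}{2^{r-1}\gcd(A)}
+(r-2)\,\frac{\Sigma(A)}{|\det(A_\gamma)|}\,.
\end{equation}
This bound is never weaker than \eqref{eq:r1} or \eqref{eq:r2}. For all integers
$r\ge1$ and $k\ge2$, equality holds in \eqref{eq:refined} for an instance with
$\Sigma(A)/\gcd(A)=2^{r-1}k$. If $r\ge2$ and $k=2$, that instance also gives
equality in \eqref{eq:r2}.
\end{thm}

\subsection{Comparison with the earlier proofs}

The only earlier proofs of Theorems \ref{thm:main}--\ref{thm:knapsack} known to us
are those in \cite{ACHW}. There the corner polyhedron is projected onto the sail of
an affine lattice, whose determinant is computed from the duality between the
minors of orthogonal lattices \cite{Schmidt}. Gomory's inequality then bounds the
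number $\prod_{j\in\bar\gamma}(z_j^*+1)$ of integer points in the box
${\ve 0}\le{\ve y}\le{\ve z}^*_{\bar\gamma}$. A separate lemma compares this
product with the sum $\sum_{j\in\bar\gamma}z_j^*$. Finally, the distance is
estimated in two ways, according to whether it is attained at a basic or at a
nonbasic coordinate.

The proof below uses no projected lattice, no duality theorem, no sum-product lemma
and no such case distinction. We work in the lattice generated by the columns of
$A$, and we count only those points of the box that have \emph{at most one entry
greater than $1$}. For fixed $r$ their number is an affine function of
$\sum_{j\in\bar\gamma}z_j^*$, which is the quantity that Cramer's rule calls for.

The saving is larger for Theorem \ref{thm:degenerate}. Its proof in \cite{ACHW}
uses Brunn's concavity principle to estimate the volume of a box cut by $d$ slabs,
then Blichfeldt's lemma, and then a reduction to a subsystem on which the
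sign-constrained entries of ${\ve z}^*$ are positive. Here all three steps are
replaced by the pigeonhole principle.

Several ideas are borrowed. The midpoint argument, which puts the points of the box
into distinct cosets, is Gomory's \cite{Gomory}, and \eqref{eq:pigeon} below can
also be read off from his inequality. The use of Cramer's rule, the choice of a
basis of maximum weighted determinant in Section \ref{sec:degenerate} and the plan
of Section \ref{sec:knapsack} come from \cite{ACHW}. The subdivision in Section
\ref{sec:degenerate} is Dirichlet's box argument; a related pigeonhole argument for
sparsity appears in \cite{ES}. No result of these papers is assumed.

\section{Lattices and cosets}

We need one textbook fact about lattices (see \cite[Chapter 4]{Schrijver}).

\begin{lemma}\label{lem:index}
For every basis $\gamma$, the lattice $A\Z^n$ consists of exactly
$|\det(A_\gamma)|/\gcd(A)$ cosets of its sublattice $A_\gamma\Z^m$.
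\end{lemma}

\begin{proof}
If $M\in\Z^{m\times k}$ has rank $m$, then $[\Z^m:M\Z^k]=\gcd(M)$. Indeed, neither
side changes when we swap two columns or add an integer multiple of one column to
another. Euclid's algorithm uses these operations to bring $M$ to the form $(T,0)$
with $T$ triangular, and then both sides equal $|t_{11}\cdots t_{mm}|$. Apply this
to $A_\gamma$ and to $A$, and divide.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Put ${\ve u}={\ve z}^*_{\bar\gamma}$, a nonnegative integer vector, and let
\[
\ell=\sum_{j\in\bar\gamma}u_j\,,\qquad D=|\det(A_\gamma)|\,,\qquad
Q=A_\gamma^{-1}A_{\bar\gamma}=(q_{ij})_{i\in\gamma,\,j\in\bar\gamma}\,.
\]
The basic and nonbasic parts of ${\ve x}^*-{\ve z}^*$ are $Q{\ve u}$ and
$-{\ve u}$. Cramer's rule gives $|q_{ij}|\le\Sigma(A)/D$, and also
$1\le\Sigma(A)/D$. Hence
\begin{equation}\label{eq:cramer}
\dist\le \ell\,\frac{\Sigma(A)}{D}\,.
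\end{equation}

Let $Y$ be the set of integer vectors ${\ve y}$ with
${\ve 0}\le{\ve y}\le{\ve u}$ that have at most one entry greater than $1$. Of
these, $2^r$ have no such entry and, for each $j\in\supp({\ve u})$, exactly
$2^{r-1}(u_j-1)$ have $y_j>1$. Thus
\begin{equation}\label{eq:count}
|Y|=2^r+2^{r-1}(\ell-r)\,.
\end{equation}

Suppose that ${\ve y},{\ve y}'\in Y$ and that $A_{\bar\gamma}{\ve y}$ and
$A_{\bar\gamma}{\ve y}'$ lie in the same coset of $A_\gamma\Z^m$. Then
\begin{equation}\label{eq:h}
{\ve h}_\gamma=-Q({\ve y}-{\ve y}')\,,\qquad
{\ve h}_{\bar\gamma}={\ve y}-{\ve y}'
\end{equation}
defines an integer vector with $A{\ve h}={\ve 0}$ and $|h_j|\le z_j^*$ for all
$j\in\bar\gamma$. Both points ${\ve z}^*\pm{\ve h}$ therefore lie in
$C_\gamma(A,{\ve b})$. Their midpoint is a vertex, so ${\ve h}={\ve 0}$ and
${\ve y}={\ve y}'$. By Lemma \ref{lem:index},
\begin{equation}\label{eq:pigeon}
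|Y|\le\frac{D}{\gcd(A)}\,.
\end{equation}

If $r=0$, then $\ell=0$ and \eqref{eq:cramer} gives \eqref{eq:r0}. If $r=1$, then
$\ell=|Y|-1\le D/\gcd(A)-1$, and \eqref{eq:cramer} gives \eqref{eq:r1} because
$\Sigma(A)/D\ge1$. If $r\ge2$, then $2^{r-1}\ge 2^r/r$ and $\ell\ge r$, so
\[
|Y|\ge 2^r+\frac{2^r}{r}(\ell-r)=\frac{2^r}{r}\,\ell\,.
\]
Together with \eqref{eq:cramer} and \eqref{eq:pigeon}, this gives \eqref{eq:r2}.
\qed

\section{Proof of Theorem \ref{thm:degenerate}}\label{sec:degenerate}

Since ${\ve x}^*$ is a vertex, $\tau$ is contained in a basis, and
\eqref{eq:basic} holds for every such basis. Choose a basis $\gamma\supseteq\tau$
that maximizes the positive number
\[
|\det(A_\gamma)|\prod_{i\in\gamma\setminus\tau}(z_i^*+1)\,,
\]
and define ${\ve u},\ell,D,Q,Y$ as in Section \ref{sec:main}. The relations
\eqref{eq:cramer} and \eqref{eq:count} still hold, as they only require
$A{\ve z}^*={\ve b}$ and that ${\ve u}$ is a nonnegative integer vector. This
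settles $r=0$, so let $r\ge1$.

Take $i\in\gamma\setminus\tau$. By Cramer's rule, exchanging $i$ for
$j\in\bar\gamma$ multiplies $|\det(A_\gamma)|$ by $|q_{ij}|$. Maximality gives
\begin{equation}\label{eq:exchange}
|q_{ij}|\le\frac{z_i^*+1}{u_j+1}\,.
\end{equation}
Hence, for all ${\ve y},{\ve y}'\in Y$,
\begin{equation}\label{eq:width}
|(Q{\ve y})_i-(Q{\ve y}')_i|\le\sum_{j\in\supp({\ve u})}|q_{ij}|\,u_j
<r\,(z_i^*+1)\,.
\end{equation}
So the numbers $(Q{\ve y})_i$, ${\ve y}\in Y$, are covered by $r$ disjoint
half-open intervals of length $z_i^*+1$.

Label each ${\ve y}\in Y$ with the coset $A_{\bar\gamma}{\ve y}+A_\gamma\Z^m$ and,
for each of the $d$ indices $i\in\gamma\setminus\tau$, with the interval containing
$(Q{\ve y})_i$. If ${\ve y}$ and ${\ve y}'$ have the same label, then \eqref{eq:h}
again defines an integer vector with $A{\ve h}={\ve 0}$ and $|h_j|\le z_j^*$ for
$j\in\bar\gamma$. For $i\in\gamma\setminus\tau$ we now also have $|h_i|<z_i^*+1$,
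that is, $|h_i|\le z_i^*$. Thus ${\ve z}^*\pm{\ve h}\in C_\tau(A,{\ve b})$, which
forces ${\ve y}={\ve y}'$. Counting labels with Lemma \ref{lem:index}, we get
\[
|Y|\le r^d\,\frac{D}{\gcd(A)}\,.
\]
For $r=1$ this is \eqref{eq:pigeon}, and \eqref{eq:r1} follows as before. For
$r\ge2$ it combines with $|Y|\ge2^r\ell/r$ and \eqref{eq:cramer} to give
\eqref{eq:r2deg}. \qed

\begin{remark}
Two points of $Y$ differ by more than $1$ in at most two entries, and
\eqref{eq:exchange} gives $|q_{ij}|\le(z_i^*+1)/2$ for $j\in\supp({\ve u})$. For
$r\ge2$ the left-hand side of \eqref{eq:width} is therefore less than
$(r/2+1)(z_i^*+1)$, and $\lceil r/2\rceil+1$ intervals suffice. So $r^{d+1}$ can be
replaced by $r(\lceil r/2\rceil+1)^d$ in \eqref{eq:r2deg}. This is an improvement
when $r\ge4$ and $d\ge1$.
\end{remark}

\section{Proof of Theorem \ref{thm:knapsack}}\label{sec:knapsack}

Let ${\ve z}^*$ be the lexicographically largest integer point of the polytope
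$P({\ve a}^\top,b)$. The integer points of $C_\gamma({\ve a}^\top,b)$ outside this
polytope have a negative first entry. So ${\ve z}^*$ is lexicographically larger
than all other integer points of $C_\gamma({\ve a}^\top,b)$ and is not a convex
combination of them. It is therefore a vertex, and Theorem \ref{thm:main} applies
with $\Sigma(A)=\|{\ve a}\|_\infty$, $\gcd(A)=1$ and $D=a_1$.

It remains to see that \eqref{eq:cramer} is strict for $r\ge2$. Take distinct
$j,k\in\supp({\ve u})$, with unit vectors ${\ve e}_j,{\ve e}_k\in\R^n$. If
$a_j=a_k$, then both points ${\ve z}^*\pm({\ve e}_j-{\ve e}_k)$ lie in the corner
polyhedron, which is impossible. So one of $a_j,a_k$ is less than
$\|{\ve a}\|_\infty$, and
\[
|x_1^*-z_1^*|=\frac{a_2z_2^*+\dots+a_nz_n^*}{a_1}
<\ell\,\frac{\|{\ve a}\|_\infty}{a_1}\,.
\]
For $i\ge2$ we have $|x_i^*-z_i^*|=z_i^*<\ell\le\ell\,\|{\ve a}\|_\infty/a_1$,
because $r\ge2$. \qed

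\section{Proof of Theorem \ref{thm:refined}}

By \eqref{eq:count} and \eqref{eq:pigeon},
\[
\ell\le\frac{D}{2^{r-1}\gcd(A)}+r-2\,,
\]
and \eqref{eq:cramer} turns this into \eqref{eq:refined}. For $r=1$ the bound
\eqref{eq:refined} implies \eqref{eq:r1}, since $D\le\Sigma(A)$. For $r\ge2$ it
implies \eqref{eq:r2}, since $D/\gcd(A)\ge|Y|\ge2^r$.

For the equality cases, let $K=\mathrm{diag}(k,2,\dots,2)\in\Z^{r\times r}$ and
${\ve u}=(k-1,1,\dots,1)^\top\in\Z^r$, and let ${\ve 1}\in\Z^r$ be the all-ones
vector. Take
\[
A=\begin{pmatrix}1&{\ve 0}^\top&{\ve 1}^\top\\ {\ve 0}&K&I_r\end{pmatrix},\qquad
{\ve b}=\begin{pmatrix}k+r-2\\ {\ve u}\end{pmatrix},\qquad
\gamma=\{1,\dots,r+1\}\,.
\]
The first column and the last $r$ columns form a matrix of determinant $1$, so
$\gcd(A)=1$. If $K$ is replaced by $I_r$, then $A$ becomes an identity matrix
followed by the incidence matrix of a star, which is totally unimodular. Scaling
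the columns back shows that $\Sigma(A)=|\det(A_\gamma)|=2^{r-1}k$.

In any integer solution of $A{\ve x}={\ve b}$, each nonbasic entry is congruent to
$-1$ modulo the corresponding diagonal entry of $K$. Hence
${\ve x}_{\bar\gamma}\ge{\ve u}$ on $C_\gamma(A,{\ve b})$, and the solution with
${\ve z}^*_\gamma={\ve 0}$ and ${\ve z}^*_{\bar\gamma}={\ve u}$ is a vertex. It has
$r$ nonzero nonbasic entries, and $x_1^*-z_1^*=k+r-2$ equals the right-hand side of
\eqref{eq:refined}. If $k=2$, then $\dist=r$ and $\Sigma(A)=2^r$, so for $r\ge2$
equality holds in \eqref{eq:r2} as well. \qed

\end{document}
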